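# Infinitely Wide Tensor Networks on Every Graph as Log-Gaussian Process

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor network with random nodes defines a prior on functions. If the number $n$ of nodes goes to infinity while their sizes stay fixed, the response $\psi$ does not become Gaussian. In this paper we show that its logarithm does, whatever the geometry. For independent isotropic complex Gaussian nodes on any graph, with any bond dimensions and feature maps, the centered process $\log|\psi(\mathbf x)|^2/\sqrt n$ is close to a Gaussian Process, with an error that depends on the network only through $n$. The process is non-degenerate whenever the bond dimensions and the average degree are bounded. This covers projected entangled pair states in every dimension and networks on expanders, and it assumes no positivity, decay of correlations or large bond dimension. The proof combines gauge symmetry with Hörmander's $L^2$ estimate to obtain an inequality that excludes competing phases. We describe the covariance function, which obeys an exact sum rule on every graph, and we extend the limit to two hybrid tensor neural networks. Finally, we show that the conclusion can fail for priors without gauge symmetry.

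## 1 Introduction

Neal (1996) identified the prior of a wide neural network as a Gaussian Process (GP). Guo and Draper (2021a) asked the same question for tensor networks, taking the *width* to be the number of tensor nodes and keeping the bond dimension fixed. Later work has instead let the bond dimension grow. GP limits of that kind are given by Guo and Draper (2021b), Wesel and Batselier (2025) and Wang, Liu and Yu (2026). How the bond dimension must grow with the number of nodes is studied by Lami, De Nardis and Turkeshi (2024) and Camaño et al. (2026).

The original question has a different answer. Theorem 2 of Guo and Draper (2021a) asserts that the response $\psi$ itself converges to a GP. Its proof treats the terms of the sum over bond indices as independent, although they share factors, and the assertion fails for Gaussian priors (Section 3.1). The natural variable is $\log|\psi|$. On a chain it is governed by the central limit theorems for products of random matrices (Furstenberg and Kesten, 1960; Le Page, 1982).

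On a general graph, $\log|\psi|$ is the free energy of a disordered system with complex weights, and it need not be Gaussian. If two phases compete, it behaves like the larger of two Gaussian variables. Random tensor networks are expected to have phase transitions at finite bond dimension (Vasseur et al., 2019). Rigorous work on random planar networks has used large local dimensions (Lancien and Pérez-García, 2022) or a positive mean (Jiang et al., 2024). The central limit theorem of Chatterjee (2019) for the random field Ising model uses monotonicity of the Gibbs measure, and here there is no Gibbs measure. To our knowledge, no limit law for $\log|\psi|$ was known at a general fixed bond dimension, even on the square lattice.

We prove that $\log|\psi|$ is asymptotically a GP on every graph under the isotropic complex Gaussian prior. The main new step is Theorem 3. The contraction map is the only holomorphic map with its gauge symmetry, and Hörmander's estimate turns this uniqueness into a concentration inequality for the derivatives of $\log|\psi|$.

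Several tools are borrowed. Using a symmetry to identify the holomorphic projection in Hörmander's estimate goes back to the complex Prékopa theorem (Berndtsson, 1998; Cordero-Erausquelin, 2005). Gauge symmetry as a source of exact results for disordered systems goes back to Nishimori (1981). Our criterion for normality is that of Nualart and Peccati (2005). Splitting a polynomial into a regular and a structured part follows Frieze and Kannan (1999), De and Servedio (2014) and Kane (2017).

## 2 Preliminaries: Gaussian Process by Wiener Chaos

Throughout, $C$ is an absolute constant and $C_k$ is a constant depending only on $k$ and bounded by $(2k)^{Ck}$. Both may change from line to line.

### 2.1 Basis of Wiener Chaos

We recall some standard facts (Nourdin and Peccati, 2012, Chapter 2). Let $\xi$ be a standard Gaussian vector in a Euclidean space $H$. Every square integrable function of $\xi$ has an orthogonal expansion
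$$S=\mathrm E S+\sum_{k\ge1}I_k(s_k),\qquad \mathrm E\,I_k(s_k)^2=k!\,\|s_k\|^2 .$$
Here $s_k\in H^{\otimes k}$ is symmetric and $I_k(s_k)$ is the associated Hermite polynomial. On a non-symmetric tensor, $I_k$ acts through its symmetrization.

Let $g,h$ be symmetric of orders $p,q$, and let $g\otimes_r h$ be their contraction over $r$ indices. With $c_r=r!\binom pr\binom qr$,
$$I_p(g)I_q(h)=\sum_{r=0}^{p\wedge q}c_r\,I_{p+q-2r}(g\otimes_rh),\qquad \nabla I_p(g)\cdot\nabla I_q(h)=\sum_{r=0}^{p\wedge q}r\,c_r\,I_{p+q-2r}(g\otimes_rh).\tag{1}$$
If $S$ is smooth and $S,\nabla S$ grow at most polynomially, then
$$\mathrm E[\nabla S\cdot\nabla I_p(g)]=p\,\mathrm E[S\,I_p(g)].\tag{2}$$
A scalar or vector valued polynomial $P$ of degree at most $k$ satisfies the hypercontractive bound $\|P\|_{12}\le 11^{k/2}\|P\|_2$.

For a symmetric tensor $g$ of order $p\ge2$ and $1\le r<p$, put
$$\|g\|_{[r]}=\sup\{\langle g,a\otimes b\rangle:\ a\in H^{\otimes r},\ b\in H^{\otimes(p-r)},\ \|a\|=\|b\|=1\},\qquad \lambda(g)=\max_{1\le r<p}\|g\|_{[r]} .$$
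Thus $\|g\|_{[r]}$ is the operator norm of $g$ reshaped into a matrix, and $\lambda$ is a norm. For order one we set $\lambda=0$. Clearly
$$\|g\otimes_rh\|\le\lambda(g)\|h\|\qquad(1\le r<p,\ r\le q).\tag{3}$$

The following is a form of known results (Nualart and Peccati, 2005; Nourdin, Peccati and Reinert, 2009). Appendix A contains the short proof.

**Proposition 1.** *(a) If $S=\sum_{p=1}^kI_p(s_p)$ has variance $\sigma^2$, then $|\mathrm Ee^{iS}-e^{-\sigma^2/2}|\le C_k\,\sigma\max_p\lambda(s_p)$.*

*(b) If $g$ is symmetric of order $p\ge2$, then $\mathrm E\|\nabla^2I_p(g)\|_{\rm op}^2\le C_p\,\lambda(g)\|g\|$.*

### 2.2 Hörmander's Estimate

On $\mathbb C^N$ write $\partial_j=\partial/\partial z_j$ and $\bar\partial_j=\partial/\partial\bar z_j$. We use the following case of Hörmander (1965, Theorem 2.2.1′).

*Let $\varphi$ be smooth and real on $\mathbb C^N$, with $\varphi-|z|^2$ plurisubharmonic. Let $\mathcal P$ be the orthogonal projection of $L^2(e^{-\varphi})$ onto its entire functions. Then every smooth $w\in L^2(e^{-\varphi})$ satisfies*
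$$\int|w-\mathcal Pw|^2e^{-\varphi}\le\int\sum_j|\bar\partial_jw|^2e^{-\varphi}.\tag{4}$$

Summing over components gives (4) for vector valued $w$. We also use the elementary fact that $\log(\delta+\sum_i|h_i|^2)$ is plurisubharmonic when $\delta>0$ and the $h_i$ are entire.

## 3 Infinite Limits at Fixed Bond Dimension

### 3.1 Tensor Networks on a Graph

Let $(V,E)$ be a graph with $n$ vertices. Multiple edges are allowed, but self-loops are not. Each edge has a bond dimension $D_e\ge1$ and each vertex has a physical dimension $d_v\ge1$. Put $N_v=\prod_{e\ni v}D_e$. The node at $v$ is a tensor $A_v\in\mathbb C^{d_v}\otimes\bigotimes_{e\ni v}\mathbb C^{D_e}$. Under the *isotropic complex Gaussian prior*, all entries of all nodes are independent, and those of $A_v$ have the circular law $\mathcal{CN}(0,\sigma_v^2)$ with $\sigma_v>0$.

An input $\mathbf x$ assigns a nonzero feature vector $\phi_v(\mathbf x)\in\mathbb C^{d_v}$ to each vertex. The response is
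$$\psi(\mathbf x)=\sum_{\{\alpha_e\},\{s_v\}}\ \prod_{v\in V}(A_v)^{s_v}_{(\alpha_e)_{e\ni v}}\ \phi_v^{s_v}(\mathbf x).$$
A cycle gives the matrix product state (MPS) of Guo and Draper (2021a), and a lattice gives a projected entangled pair state (PEPS).

We also allow an input to be *missing* at some vertices. There the factor $\phi_v$ is omitted and $s_v$ stays a free index, so $\psi(\mathbf x)$ is a vector and $|\psi(\mathbf x)|$ is its Euclidean norm. An input with no missing vertex is *complete*.

For a fixed input, define the reduced nodes
$$Z_v=\frac{\sum_s\phi_v^s(\mathbf x)A_v^s}{\sigma_v|\phi_v(\mathbf x)|}\quad(v\text{ observed}),\qquad Z_v=\frac{A_v}{\sigma_v}\quad(v\text{ missing}).$$
Each has an open leg of dimension $d_v'$, equal to $1$ in the first case and $d_v$ in the second. Together they form a standard complex Gaussian vector $z\in\mathbb C^N$. Up to a deterministic factor, $\psi(\mathbf x)$ equals $\Psi(z)$, where
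$$\Psi:\mathbb C^N\to W=\bigotimes_v\mathbb C^{d_v'}$$
contracts all the bonds. We write $F=\log|\Psi|^2$.

By multilinearity, $F$ is the sum of $\sum_v\log|Z_v|^2$ and an independent variable. If the nodes have bounded size, the probability that $F$ lies in an interval of fixed length therefore tends to zero, uniformly in the position of the interval. So no rescaling of $\psi(\mathbf x)$ has a non-degenerate Gaussian limit. The same argument applies to real Gaussian nodes.

We therefore study
$$X_n(\mathbf x)=\frac{\log|\psi(\mathbf x)|^2-\mathrm E\log|\psi(\mathbf x)|^2}{\sqrt n},\qquad\Sigma_n(\mathbf x,\mathbf x')=\mathrm E[X_n(\mathbf x)X_n(\mathbf x')].\tag{5}$$

### 3.2 Pure Tensor Networks of Infinite Width

#### 3.2.1 Theory

Our main theorem is the following.

**Theorem 2.** *Take any graph with $n\ge3$ vertices, any bond and physical dimensions, and the isotropic complex Gaussian prior. Then $|\Sigma_n|\le C$. For all inputs $\mathbf x^{(1)},\dots,\mathbf x^{(m)}$ and all $\mathbf t\in\mathbb R^m$,*
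$$\Big|\mathrm E\exp\Big(i\sum_jt_jX_n(\mathbf x^{(j)})\Big)-\exp\Big(-\frac12\sum_{j,l}t_jt_l\,\Sigma_n(\mathbf x^{(j)},\mathbf x^{(l)})\Big)\Big|\le\frac{C\,(\|\mathbf t\|_1+\|\mathbf t\|_1^2)}{(\log\log n)^{1/4}},\tag{6}$$
*where $C$ is an absolute constant.*

A proof is given in Appendix B. Consider any sequence of networks with $n\to\infty$, indexed by a common set of inputs. By (6), $X_n\to\mathcal{GP}(0,\Sigma)$ in finite dimensional distributions whenever $\Sigma_n\to\Sigma$ pointwise. On a countable set of inputs, every subsequence has a further subsequence along which this happens.

Suppose that the bond dimensions are at most $D$ and the average degree is at most $\Delta$. For complete inputs, Theorem 4 below and Jensen's inequality give $\Sigma_n(\mathbf x,\mathbf x)\ge D^{-\Delta}$. Hence, along the whole sequence,
$$\frac{\log|\psi(\mathbf x)|-\mathrm E\log|\psi(\mathbf x)|}{\sqrt{\operatorname{Var}\log|\psi(\mathbf x)|}}\ \longrightarrow\ \mathcal N(0,1),\qquad \operatorname{Var}\log|\psi(\mathbf x)|\asymp n .$$

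The proof rests on the *gauge group*
$$K=\prod_{e\in E}U(D_e)\times\prod_{v\in V}U(d_v').$$
Orient the edges arbitrarily. An element $U\in U(D_e)$ acts by $U$ on the leg at the tail of $e$ and by $\bar U$ on the leg at its head. The factor $U(d_v')$ acts on the open leg of $Z_v$. Thus $K$ acts unitarily on $\mathbb C^N$. It acts on $W$ through the vertex factors alone, and $\Psi(\gamma z)=\gamma\Psi(z)$ for $\gamma\in K$.

We use the real coordinates defined by $z_j=(\xi_j+i\xi_{N+j})/\sqrt2$, so that $\xi$ is standard Gaussian in $H=\mathbb R^{2N}$. Gradients and Hessians refer to $\xi$. Put
$$|\partial\Psi|^2=\sum_j|\partial_j\Psi|^2,\qquad R=\frac{|\partial\Psi|}{|\Psi|}.$$

**Theorem 3.** *For every real $K$-invariant polynomial $G$ on $H$ there is a constant $c\in\mathbb R$ such that*
$$\mathrm E\,\frac{(\nabla F\cdot\nabla G-c)^2}{R^2}\le4\,\mathrm E\|\nabla^2G\|_{\rm op}^2.\tag{7}$$

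A proof is given in Appendix B.2. The Gaussian Poincaré inequality for $\nabla F\cdot\nabla G$ would involve the Hessian of $F$, which carries the long-range correlations of the network. That term is absent from (7).

The following heuristic, which is not used in the proofs, explains the role of (7). Suppose that $F\approx\max(F_1,F_2)$, where $F_1$ and $F_2$ are different sums of local terms, and take $G\approx F_1-F_2$. Then $\nabla F\cdot\nabla G$ would differ by order $n$ between the two phases. But (7) allows only fluctuations of order $\sqrt n$, up to logarithms.

#### 3.2.2 Discussion on the Covariance Function

For complete inputs $\mathbf x,\mathbf x'$ put
$$r_v=\frac{|\langle\phi_v(\mathbf x),\phi_v(\mathbf x')\rangle|^2}{|\phi_v(\mathbf x)|^2\,|\phi_v(\mathbf x')|^2}\in[0,1].$$
Let $\mathrm{Li}_2(r)=\sum_{j\ge1}r^j/j^2$, and let $\mathbf e_v$ be the unit multi-index at $v$.

**Theorem 4.** *There are weights $\omega_{\mathbf p}\ge0$, indexed by the nonzero $\mathbf p\in\{0,1,2,\dots\}^V$ and depending only on the graph and the bond dimensions, such that for complete inputs*
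$$\Sigma_n(\mathbf x,\mathbf x')=\frac1n\sum_{\mathbf p}\omega_{\mathbf p}\prod_vr_v^{p_v}.\tag{8}$$
*For every vertex $v$ and every $j\ge1$,*
$$\sum_{\mathbf p:\,p_v=j}\omega_{\mathbf p}=\frac1{j^2},\qquad\omega_{\mathbf e_v}\ge\frac1{N_v}.\tag{9}$$
*Consequently*
$$\frac1n\sum_v\frac{r_v}{N_v}\ \le\ \Sigma_n(\mathbf x,\mathbf x')\ \le\ \frac1n\sum_v\mathrm{Li}_2(r_v).\tag{10}$$

A proof is given in Appendix C.1. The correlation of $\psi(\mathbf x)$ and $\psi(\mathbf x')$ has modulus $\prod_vr_v^{1/2}$, which is exponentially small for inputs that differ appreciably at a positive fraction of the vertices. By contrast, for nodes of bounded size, (10) makes $\Sigma_n$ comparable to the *average* of the $r_v$. So the prior keeps a dependence between distant inputs that the covariance of $\psi$ does not show.

By (9), the terms of (8) that involve more than $j$ vertices contribute at most $\pi^2/(6j)$. Interactions of bounded order therefore dominate on every graph. The standard deviations $\sigma_v$ only shift the mean of $\log|\psi|$ and have no effect on its covariance.

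### 3.3 Hybrid Networks

Guo and Draper (2021a) also combine tensor networks with neural layers in two ways. Both combinations have log-Gaussian limits on every graph. In this subsection the inputs are complete and the nodes have the isotropic complex Gaussian prior.

#### 3.3.1 Tensor Networks with a Neural Kernel

Here each feature vector $\phi_v(\mathbf x)=\phi_v(\mathbf w_v;\mathbf x)$ is produced by its own group of neurons.

**Theorem 5.** *Let the weights $\mathbf w_v$ be independent of each other and of the nodes, with $\mathrm E\big|\log|\phi_v(\mathbf w_v;\mathbf x)|\big|^3\le M$ for all $v$ and $\mathbf x$. Define $X_n$ and $\Sigma_n$ by (5), averaging over both nodes and weights. Then the left side of (6) tends to zero as $n\to\infty$, uniformly over networks and inputs, provided $M$ and $\|\mathbf t\|_1$ stay bounded.*

#### 3.3.2 Neural Networks with a Tensor Network Hidden Layer

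Give one node an extra index $l=1,\dots,L$, so that the network has outputs $\psi^1,\dots,\psi^L$. With independent standard normal weights $w_l$, set
$$f(\mathbf x)=\frac1{\sqrt L}\sum_{l=1}^Lw_l\max(\operatorname{Re}\psi^l(\mathbf x),0).$$

**Theorem 6.** *Let $X_n$ be the process (5) of $\psi^1$. If $n,L\to\infty$ at any relative rate, then for every input*
$$\frac{\log f(\mathbf x)^2-\mathrm E\log|\psi^1(\mathbf x)|^2}{\sqrt n}-X_n(\mathbf x)\longrightarrow0\quad\text{in probability}.$$
*The two processes therefore have the same Gaussian limits.*

Theorems 5 and 6 are proved in Appendix C.2.

## 4 Examples

**Born machines.** Let the feature vectors at each vertex run over an orthonormal basis, and let $*$ be the input that is missing everywhere. Then $P(\mathbf x)=|\psi(\mathbf x)|^2/|\psi(*)|^2$ is a probability distribution on complete inputs. For an incomplete input, the same formula gives the corresponding marginal. By Theorem 2, the centered log-likelihoods of finitely many fixed data points are asymptotically jointly Gaussian on the scale $\sqrt n$. This includes marginal and conditional log-likelihoods.

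**Other isotropic priors.** Let the nodes be independent, each with a law invariant under all unitary maps of its entries. Suppose that the centered variables $\log|A_v|$ have uniformly bounded third absolute moments. Uniformly random unit tensors are an example. Then $X_n$ is the sum of a radial part and an independent angular part, and the law of the angular part does not depend on the prior.

The radial part is asymptotically normal with bounded variance, by Lyapunov's theorem. Its characteristic function therefore stays away from zero on bounded sets for large $n$. Dividing by it in (6), for the Gaussian prior, shows that the angular part is asymptotically Gaussian. Hence the left side of (6) tends to zero for all these priors.

**Priors without gauge symmetry.** Some assumption on the prior is needed, and independence together with bounded densities is not enough.

**Proposition 7.** *There are 3-regular graphs with $n\to\infty$, bond dimension 2, physical dimension 1, and identically distributed independent nodes whose entries are independent and positive with bounded densities, such that no subsequence of $X_n$ converges to a normal law, degenerate or not.*

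The proof, in Appendix C.3, exhibits two competing phases.

## 5 Conclusion

Under the isotropic complex Gaussian prior, the modulus of an infinitely wide tensor network is a log-Gaussian Process on every graph. Gauge symmetry and holomorphy together rule out the competing phases that can destroy the limit for other priors.

The result has three limitations. First, holomorphy is essential to the proof, and real Gaussian nodes on general graphs remain open. Second, the rate in (6) is slow, and the normalization by $\sqrt n$ gives degenerate limits when growing nodes make the variance $o(n)$. Third, we describe $\Sigma_n$ on every graph, but we do not prove that it converges along a given family of lattices without passing to a subsequence.

## A. Gaussian Polynomials

**Proof of Proposition 1.** (a) Put
$$\tau=\sum_{p,q\le k}q^{-1}\nabla I_p(s_p)\cdot\nabla I_q(s_q).$$
In the expansion (1), the terms with $r=p=q$ sum to $\sigma^2$. Every other nonzero term has $1\le r<\max(p,q)$. Since $\|s_p\|\le\sigma$, (3) gives
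$$\|\tau-\sigma^2\|_2\le C_k\,\sigma\max_p\lambda(s_p).$$
Let $\chi(t)=\mathrm Ee^{itS}$. By (2), $\chi'(t)=-t\,\mathrm E[\tau e^{itS}]$. For $0\le t\le1$, the derivative of $e^{\sigma^2t^2/2}\chi(t)$ therefore has modulus at most $e^{\sigma^2/2}\,\mathrm E|\tau-\sigma^2|$. Integrating over $[0,1]$ proves (a).

(b) Let $B=\nabla^2I_p(g)$, so that $B_{jl}=p(p-1)I_{p-2}(g(j,l,\cdot))$. Apply (1) to $(B^2)_{jj'}=\sum_lB_{jl}B_{j'l}$. The sum over $l$ supplies one further contraction, so
$$\mathrm E\|B^2\|_{\rm HS}^2\le C_p\sum_{r=1}^{p-1}\|g\otimes_rg\|^2\le C_p\,\lambda(g)^2\|g\|^2 .$$
Now use $\|B\|_{\rm op}^2\le\|B^2\|_{\rm HS}$ and the Cauchy–Schwarz inequality. ∎

## B. Pure Tensor Networks

Until B.4 we fix one input and work with its reduced nodes. We assume $n\ge3$.

### B.1 Estimates at One Node

Let $\mathcal L_v$ be the operator that multiplies each Hermite monomial by its degree in the coordinates of $Z_v$. These operators commute, and $\mathrm E[S\,\mathcal L_vS]=\mathrm E|\nabla_vS|^2$, where $\nabla_v$ is the gradient in those coordinates.

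**Lemma 1.** *We have $F\in L^2$, and the following hold.*

*(a) $\mathrm E[F\,\min(1,\mathcal L_v/k)F]\le C/\sqrt k$ for every $v$ and every $k\ge1$.*

*(b) $|\nabla F|\le\sqrt2\,R$ and $\|R\|_{3/2}\le C\sqrt{n\log n}$.*

**Proof.** A nonnegative Hermitian form of trace one in a standard complex Gaussian vector can be written as $Q=\sum_j\mu_j|\zeta_j|^2$. Here the $\zeta_j$ are independent standard complex Gaussians, $\mu_j\ge0$ and $\sum_j\mu_j=1$. Thus $\mathrm EQ=1$ and $|\nabla Q|^2\le2Q$. By Jensen's inequality,
$$\mathrm EQ^{-\beta}\le\Gamma(1-\beta)\le\frac1{1-\beta}\qquad(0<\beta<1).\tag{11}$$
In particular $\mathrm E|\log Q|^3\le C$.

Number the vertices and put $M_i=\mathrm E[|\Psi|^2\mid Z_1,\dots,Z_i]$, so that $M_0>0$. Inductively, given $Z_1,\dots,Z_{i-1}$, the ratio $M_i/M_{i-1}$ is such a form in $Z_i$ and is almost surely positive. Hence $F=\log M_0+\sum_i\log(M_i/M_{i-1})$ lies in $L^2$.

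Now let
$$Q_v=\frac{|\Psi|^2}{\sum_{j\in v}|\partial_j\Psi|^2},$$
where $j$ runs over the coordinates of $Z_v$. The denominator does not depend on $Z_v$. Given the other nodes, $Q_v$ is a form of trace one in $Z_v$, and $F-\log Q_v$ is constant.

(a) Condition on the other nodes and write $\log Q_v=\log(Q_v+\delta)-\log(1+\delta/Q_v)$. By (11) and $\log(1+x)\le4x^{1/4}$,
$$\mathrm E\log^2(1+\delta/Q_v)\le C\sqrt\delta,\qquad\mathrm E|\nabla_v\log(Q_v+\delta)|^2\le\mathrm E\frac2{Q_v+\delta}\le\frac C{\sqrt\delta}.$$
The nonnegative operator $\min(1,\mathcal L_v/k)$ kills constants and is bounded by both $1$ and $\mathcal L_v/k$. The quantity in (a) is therefore at most $C\sqrt\delta+C/(k\sqrt\delta)$. Take $\delta=1/k$.

(b) With the inner product linear in its first argument, $\partial_jF=\langle\partial_j\Psi,\Psi\rangle/|\Psi|^2$. So $|\nabla F|^2=2\sum_j|\partial_jF|^2\le2R^2$.

Next, $R^2=\sum_vQ_v^{-1}$. By (11) and subadditivity of $x^\beta$, we have $\mathrm ER^{2\beta}\le n/(1-\beta)$. Take $\beta=1-1/(4\log n)\ge3/4$. Then
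$$\|R\|_{3/2}\le(4n\log n)^{1/(2\beta)}\le C\sqrt{n\log n}.\qquad∎$$

Write
$$X=\frac{F-\mathrm EF}{\sqrt n}=\sum_{k\ge1}I_k(f_k).$$
Since $F$ is $K$-invariant, so is each $f_k$. Let $f_k^{(v)}$ keep those entries of $f_k$ that have at least one index among the coordinates of $Z_v$. For nonnegative integers $m_v$,
$$\mathbf 1\Big\{\sum_vm_v\ge k\Big\}\le\sum_v\min(1,m_v/k).$$
Lemma 1(a), used with $k=1$ for the first and third bounds, therefore gives
$$\|X\|_2\le C,\qquad\Big\|\sum_{j>k}I_j(f_j)\Big\|_2\le Ck^{-1/4},\qquad\|f_k^{(v)}\|\le\frac C{\sqrt n}.\tag{12}$$

### B.2 Proof of Theorem 3

Call $w:\mathbb C^N\to W$ *equivariant* if $w(\gamma z)=\gamma w(z)$ for all $\gamma\in K$.

**Lemma 2.** *Every entire equivariant map is a constant multiple of $\Psi$.*

**Proof.** The scalar $e^{i\theta}\in U(d_v')$ multiplies both $Z_v$ and the value of the map by $e^{i\theta}$. Comparing Taylor series shows that the map is linear in each $Z_v$. It is thus an element of
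$$\bigotimes_{v}\operatorname{End}(\mathbb C^{d_v'})\ \otimes\ \bigotimes_e\{\text{bilinear forms on }\mathbb C^{D_e}\times\mathbb C^{D_e}\}.$$
Each factor of $K$ acts on its own factor of this product, so the invariant subspace is the tensor product of the invariant subspaces. By Schur's lemma, these are spanned by the identity and by $(a,b)\mapsto\sum_\alpha a_\alpha b_\alpha$, respectively. Their tensor product is $\Psi$. ∎

Let $G$ be as in Theorem 3, and put
$$w=\sum_j(\bar\partial_jG)\,\partial_j\Psi .$$
Since $G$ is invariant and $K$ acts unitarily, the vector $u=(\bar\partial_jG)_j$ satisfies $u(\gamma z)=\gamma u(z)$. The value $w(z)$ is the derivative of $\Psi$ at $z$ in the direction $u(z)$. So $w$ is equivariant.

For $0<\delta\le1$ take the weight
$$\varphi=|z|^2+\log(\delta+|\partial\Psi|^2).$$
It is smooth and $K$-invariant, and $\varphi-|z|^2$ is plurisubharmonic. The map $w$ is polynomial in $z,\bar z$, so it lies in $L^2(e^{-\varphi};W)$.

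The group $K$ acts unitarily on this space by $(\gamma\cdot h)(z)=\gamma h(\gamma^{-1}z)$ and preserves the subspace of entire maps. The action therefore commutes with $\mathcal P$. So $\mathcal Pw$ is equivariant, and Lemma 2 gives $\mathcal Pw=c_\delta\Psi$ for some $c_\delta\in\mathbb C$.

Because $\partial_j\Psi$ is holomorphic,
$$\bar\partial_lw=\sum_j(\bar\partial_l\bar\partial_jG)\,\partial_j\Psi .$$
The matrix $(\bar\partial_l\bar\partial_jG)$ equals $B\,\nabla^2G\,B^{\mathsf T}$ with $B=2^{-1/2}(I,\ iI)$, and $\|B\|_{\rm op}=1$. Hence
$$\sum_l|\bar\partial_lw|^2\le\|\nabla^2G\|_{\rm op}^2\,|\partial\Psi|^2 .$$
Hörmander's estimate (4) now gives
$$\mathrm E\,\frac{|w-c_\delta\Psi|^2}{\delta+|\partial\Psi|^2}\le\mathrm E\|\nabla^2G\|_{\rm op}^2 .$$

The left side decreases if $\delta$ is replaced by $1$ in the denominator, so the numbers $c_\delta$ are bounded. Let $c_0$ be a limit point as $\delta\to0$. Fatou's lemma yields
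$$\mathrm E\,\frac{|w-c_0\Psi|^2}{|\partial\Psi|^2}\le\mathrm E\|\nabla^2G\|_{\rm op}^2 .$$
Finally,
$$\nabla F\cdot\nabla G=2\operatorname{Re}\sum_j\partial_jF\,\bar\partial_jG=2\operatorname{Re}\frac{\langle w,\Psi\rangle}{|\Psi|^2}.$$
With $c=2\operatorname{Re}c_0$ we get $|\nabla F\cdot\nabla G-c|\le2|w-c_0\Psi|/|\Psi|$, and (7) follows. ∎

### B.3 Operator Norms of the Chaos Kernels

We show that $\lambda(f_k)$ is small. The first step tests $f_k$ against an invariant tensor for which $\lambda$ is already small.

**Lemma 3.** *Let $p\ge2$, $q\ge1$ and $k=p+q$. Let $g,h$ be symmetric tensors of orders $p,q$ and norms at most one. If $g$ is $K$-invariant and $\lambda(g)\le\eta$ with $0<\eta\le1$, then*
$$|\langle f_k,g\otimes h\rangle|\le C_k\sqrt{\log n}\ \eta^{1/10}.$$

**Proof.** Put $G=I_p(g)$, $Y=I_q(h)$ and $T=\nabla F\cdot\nabla G$. We estimate $\mathrm E[YT]$ in two ways.

First apply (2) to $S=Y\log(\delta+|\Psi|^2)$ and let $\delta\to0$. For $\delta\le1$ the logarithm is bounded in modulus by $|F|+\log2$, and its gradient by $|\nabla F|\in L^{3/2}$. Dominated convergence gives
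$$\mathrm E[YT]=\mathrm E\big[F\,(pGY-\nabla G\cdot\nabla Y)\big].$$
By (1),
$$pGY-\nabla G\cdot\nabla Y=\sum_{r=0}^{p\wedge q}(p-r)\,c_r\,I_{k-2r}(g\otimes_rh).$$
Any term with $r=p$ vanishes, so the sum has mean zero. The term with $r=0$ is $pI_k(g\otimes h)$. By (3), the other terms have $L^2$ norm at most $C_k\eta$. Since $\|X\|_2\le C$,
$$\Big|n^{-1/2}\,\mathrm E[YT]-p\,k!\,\langle f_k,g\otimes h\rangle\Big|\le C_k\eta.\tag{13}$$

For the second estimate, let primes denote an independent copy. Since $\mathrm EY=0$, we have $\mathrm E[YT]=\mathrm E[Y(T-T')]$. Put $b=\|R\|_{3/2}$, take $\theta\ge1$, and let $\Omega=\{R\le\theta b,\ R'\le\theta b\}$. With $c$ from Theorem 3, on $\Omega$ we have
$$|T-T'|\le\theta b\Big(\frac{|T-c|}R+\frac{|T'-c|}{R'}\Big).$$
By the Cauchy–Schwarz inequality, Theorem 3 and Proposition 1(b), the event $\Omega$ contributes at most $C_k\,\theta b\sqrt\eta$.

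The complement of $\Omega$ has probability at most $2\theta^{-3/2}$. There we use $|T|\le\sqrt2\,|\nabla G|R$ and the same bound for $T'$. Hölder's inequality with exponents $12,12,\frac32,6$ and hypercontractivity bound this contribution by
$$2\sqrt2\,\|Y\|_{12}\,\|\nabla G\|_{12}\ b\ (2\theta^{-3/2})^{1/6}\le C_k\,b\,\theta^{-1/4}.$$
Choosing $\theta=\eta^{-2/5}$ gives $|\mathrm E[YT]|\le C_k\,b\,\eta^{1/10}$. Combine this with (13) and Lemma 1(b). ∎

**Lemma 4.** *For every $k\ge2$, we have $\lambda(f_k)\le C_k\sqrt{\log n}\ n^{-11^{-k}}$.*

**Proof.** Fix $k$ and write $\varepsilon_p=\|f_k\|_{[p]}$ for $1\le p<k$. Define $\mathcal M:H^{\otimes(k-p)}\to H^{\otimes p}$ by
$$\langle\mathcal Mh,g\rangle=\langle f_k,g\otimes h\rangle,$$
so that $\varepsilon_p=\|\mathcal M\|_{\rm op}$. Since $f_k$ is invariant, $\mathcal M$ intertwines the actions of $K$.

*Step 1: non-invariant directions.* Number the factors of $K$ as $K_1,K_2,\dots$. On any tensor power of $H$, let $P_a$ be the orthogonal projection given by averaging over $K_a$. These projections commute, and $P=\prod_aP_a$ projects onto the $K$-invariant tensors. The projections
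$$\Pi_a=(I-P_a)\prod_{a'<a}P_{a'}$$
are mutually orthogonal and sum to $I-P$. Also $\Pi_a\mathcal M=\mathcal M\Pi_a$. So $(I-P)\mathcal M$ is block diagonal, and
$$\|(I-P)\mathcal M\|_{\rm op}=\max_a\|\Pi_a\mathcal M\|_{\rm op}\le\max_a\|(I-P_a)\mathcal M\|_{\rm HS}.$$

The group $K_a$ moves the coordinates of at most two nodes $v,v'$. Hence $I-P_a$ kills every basis tensor that has no index in those nodes. By (12),
$$\|(I-P_a)\mathcal M\|_{\rm HS}\le\|f_k^{(v)}\|+\|f_k^{(v')}\|\le C/\sqrt n .$$
Therefore
$$\|(I-P)\mathcal M\|_{\rm op}\le C/\sqrt n.\tag{14}$$
Some element of $K$ acts as $-I$ on $H$, so $P=0$ when $p=1$. Thus $\varepsilon_1\le C/\sqrt n$.

*Step 2: invariant directions.* Let $p\ge2$ and $0<\eta\le1$. Let $g,h$ be symmetric of orders $p,k-p$ and norms at most one, with $g$ invariant. Let $g_0$ be the point nearest to $g$ in the closed convex set
$$\mathcal B=\{s\in H^{\otimes p}:\ s\text{ symmetric},\ \lambda(s)\le\eta\}.$$
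This set is $K$-invariant and the nearest point is unique, so $g_0$ is invariant. Since $0\in\mathcal B$, we have $\|g_0\|\le1$. Thus Lemma 3 applies to $g_0$.

By the nearest point property, every $s\in\mathcal B$ satisfies
$$\langle s,g-g_0\rangle\le\langle g_0,g-g_0\rangle\le1 .$$
By scaling, $|\langle s,g-g_0\rangle|\le\lambda(s)/\eta$ for every symmetric $s$. We apply this to the symmetric tensor $s=\mathcal Mh$. Since $\langle s,a\otimes b\rangle=\langle f_k,a\otimes(b\otimes h)\rangle$, it satisfies $\lambda(s)\le\max_{r<p}\varepsilon_r$. Altogether,
$$|\langle f_k,g\otimes h\rangle|\le C_k\sqrt{\log n}\ \eta^{1/10}+\eta^{-1}\max_{r<p}\varepsilon_r .$$

*Step 3: induction.* Since $f_k$ is symmetric, the supremum defining $\varepsilon_p$ may be restricted to symmetric $g$ and $h$. Split $g=Pg+(I-P)g$, and use Step 2 and (14). For a suitable $\Lambda=C_k\sqrt{\log n}$ we obtain $\varepsilon_1\le\Lambda n^{-1/2}$ and
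$$\varepsilon_p\le\Lambda\max\big(n^{-1/2},\eta^{1/10}\big)+\eta^{-1}\max_{r<p}\varepsilon_r\qquad(2\le p<k,\ 0<\eta\le1).$$
Put $\beta_p=\frac12\,11^{-(p-1)}$ and choose $\eta=n^{-10\beta_p}$. Since $\beta_{p-1}-10\beta_p=\beta_p$, induction gives $\max_{r\le p}\varepsilon_r\le p\Lambda n^{-\beta_p}$. Finally, $\beta_{k-1}\ge11^{-k}$. ∎

### B.4 Proof of Theorem 2

The bound $|\Sigma_n|\le C$ follows from (12).

Let $\xi$ now be the standard Gaussian vector formed by the real coordinates of all the nodes $A_v/\sigma_v$. For each input, the real coordinates of the reduced nodes are $J^{\mathsf T}\xi$ for a linear isometry $J$. As a function of $\xi$, the variable $X_n(\mathbf x)$ has chaos kernels $J^{\otimes k}f_k$. These have the same norm and the same value of $\lambda$ as $f_k$.

Put $S=\sum_jt_jX_n(\mathbf x^{(j)})=\sum_pI_p(s_p)$ and $S_{\le k}=\sum_{p\le k}I_p(s_p)$. By the triangle inequality, (12) and Lemma 4,
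$$\|S\|_2\le C\|\mathbf t\|_1,\qquad\|S-S_{\le k}\|_2\le C\|\mathbf t\|_1k^{-1/4},\qquad\max_{p\le k}\lambda(s_p)\le C_k\|\mathbf t\|_1\sqrt{\log n}\ n^{-11^{-k}}.$$
Replacing $S$ by $S_{\le k}$ changes $\mathrm Ee^{iS}$ by at most $\|S-S_{\le k}\|_2$, and it changes the variance by $\|S-S_{\le k}\|_2^2$. By Proposition 1(a), the left side of (6) is at most
$$C\|\mathbf t\|_1k^{-1/4}+C\|\mathbf t\|_1^2k^{-1/2}+C_k\|\mathbf t\|_1^2\sqrt{\log n}\ n^{-11^{-k}}.$$

For $n$ larger than an absolute constant, take $k=\lfloor\frac15\log\log n\rfloor$. Then $11^k\le\sqrt{\log n}$, so $n^{-11^{-k}}\le e^{-\sqrt{\log n}}$. Since $C_k\le(2k)^{Ck}=e^{o(\sqrt{\log n})}$, the last term is negligible and (6) follows. For the remaining values of $n$, the left side of (6) is at most $\mathrm ES^2\le C\|\mathbf t\|_1^2$, and it suffices to enlarge $C$. ∎

## C. Covariance Function, Hybrid Networks and Competing Phases

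### C.1 Proof of Theorem 4

All complete inputs give the same function $F$ of the reduced nodes. It is even in each $Z_v$, so $F-\mathrm EF=\sum_{\mathbf p\ne0}F_{\mathbf p}$ with $\mathcal L_vF_{\mathbf p}=2p_vF_{\mathbf p}$. Put $\omega_{\mathbf p}=\mathrm EF_{\mathbf p}^2$.

Multiplying a feature vector by a phase does not change $|\psi|$. We may therefore assume that
$$Z_v(\mathbf x')=\sqrt{r_v}\,Z_v(\mathbf x)+\sqrt{1-r_v}\,\tilde Z_v,$$
where the $\tilde Z_v$ are independent standard complex Gaussian tensors. Mehler's formula gives (8).

Given the other nodes, $F$ is a constant plus $\log|\zeta|^2$, where $\zeta$ is a unit linear functional of $Z_v$. In the classical Laguerre expansion
$$\log|\zeta|^2=\mathrm E\log|\zeta|^2-\sum_{j\ge1}\frac{L_j(|\zeta|^2)}{j},$$
the polynomial $L_j(|\zeta|^2)$ is a unit vector of the chaos of order $2j$. This proves the sum rule in (9).

The variable $F-\log|Z_v|^2$ is independent of $|Z_v|^2$, which has the Gamma law of shape $N_v$. So $\operatorname{Cov}(F,|Z_v|^2)=1$. The variable $|Z_v|^2-N_v$ lies in the joint eigenspace indexed by $\mathbf e_v$ and has variance $N_v$. The Cauchy–Schwarz inequality gives $\omega_{\mathbf e_v}\ge1/N_v$.

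The lower bound in (10) keeps only the terms $\mathbf p=\mathbf e_v$. The upper bound follows from the sum rule and $\prod_vr_v^{p_v}\le\sum_{v:\,p_v\ge1}r_v^{p_v}$. ∎

### C.2 Proofs of Theorems 5 and 6

For Theorem 5, write $X_n=X'+X''$. Here $X'$ is the centered version of $n^{-1/2}\sum_v\log|\phi_v(\mathbf w_v;\mathbf x)|^2$, and $X''$ is the process of the network with normalized features.

Given $\mathbf w$, the reduced nodes of any one input are standard Gaussian, so $\mathrm E[X''\mid\mathbf w]=0$. Theorem 2 applies to $X''$ conditionally on $\mathbf w$, with a covariance $\Sigma^{\mathbf w}$ of the form (8).

By (9), changing one $\mathbf w_v$ changes each entry of $\Sigma^{\mathbf w}$ by at most $\pi^2/(6n)$. By the Efron–Stein inequality, each entry has variance at most $C/n$. Therefore
$$\mathrm Ee^{i\mathbf t\cdot X_n}=\mathrm E\big[e^{i\mathbf t\cdot X'}\big]\exp\big(-\tfrac12\mathbf t^{\mathsf T}\mathrm E[\Sigma^{\mathbf w}]\,\mathbf t\big)+o(1).$$
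Lyapunov's theorem applies to $\mathbf t\cdot X'$, uniformly under the stated bounds. Since $\Sigma_n=\operatorname{Cov}(X')+\mathrm E\Sigma^{\mathbf w}$, Theorem 5 follows.

For Theorem 6, condition on all nodes except the one carrying $l$. Then $\psi^l(\mathbf x)=\rho\,\zeta_l$, where $\rho>0$ almost surely and the $\zeta_l$ are independent standard complex Gaussians. Hence
$$\log f(\mathbf x)^2-\log|\psi^1(\mathbf x)|^2=\log\Big(\frac1{\sqrt L}\sum_lw_l\max(\operatorname{Re}\zeta_l,0)\Big)^2-\log|\zeta_1|^2 .$$
The law of the right side does not depend on the network. The normalized sum converges to a non-degenerate normal law as $L\to\infty$. After division by $\sqrt n$, the right side therefore tends to zero in probability. ∎

### C.3 Proof of Proposition 7

Take 3-regular expanders, so that for some fixed $\kappa>0$ every set of $j\le n/2$ vertices has at least $\kappa j$ outgoing edges. Label the two bond values by $\pm$. Let $g_{v,\alpha}$, for $\alpha\in\{\pm\}^3$, be independent and uniform on $[-1,1]$. Set $A_v(\alpha)=e^{g_{v,\alpha}}$ if the three labels agree, and $A_v(\alpha)=\delta e^{g_{v,\alpha}}$ otherwise. Write $g_{v,\pm}$ for the variables of the two constant labelings.

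Given a labeling of all bonds, call a vertex plus, minus or mixed according to its three labels, and let $n_+,n_-,n_0$ be the three counts. Let $\psi_+$ be the part of the sum $\psi$ over labelings with $n_+\ge n_-$, and define $\psi_-$ symmetrically. Then
$$\max(\psi_+,\psi_-)\le\psi\le2\max(\psi_+,\psi_-).$$

No edge joins a plus vertex to a minus vertex. In $\psi_+$, expansion therefore gives $\kappa n_-\le3n_0$, so $n-n_+\le(1+3/\kappa)n_0$. Fix $0<\eta<1$. For $\delta<1$, the labelings in $\psi_+$ with $n-n_+\ge\eta n$ have total weight at most
$$2^{3n/2}e^n\,\delta^{\eta n/(1+3/\kappa)},$$
whereas $\psi_+\ge e^{-n}$. Choose $\delta=\delta(\eta,\kappa)$ so small that the ratio is at most $\eta$ for all $n$.

Let $\pi_v$ be the probability that $v$ is not plus under the normalized weights of $\psi_+$. Then $\sum_v\pi_v\le2\eta n$. The variable $Y_+=\log\psi_+-\sum_vg_{v,+}$ satisfies
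$$|\nabla_gY_+|^2\le2\sum_v\pi_v^2\le4\eta n .$$
The Poincaré inequality on the cube gives $\operatorname{Var}Y_+\le4\eta n$. The corresponding variable $Y_-$ has the same law, and in particular the same mean.

It follows that the centered version of $n^{-1/2}\log\psi$ is within $4\sqrt\eta+o(1)$ in $L^2$ of the centered version of
$$n^{-1/2}\max\Big(\sum_vg_{v,+},\ \sum_vg_{v,-}\Big).$$
The latter converges in law to the centered maximum of two independent $\mathcal N(0,1/3)$ variables. This law has nonzero third moment, so it lies at a positive quadratic Wasserstein distance from the closed set of centered normal laws, including the point mass. Choose $4\sqrt\eta$ smaller than that distance. Since the distance is lower semicontinuous under weak convergence, no subsequential limit of $X_n$ is normal. ∎
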